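# SEMICONVEXITY AND THE DECOMPOSITION OF RADIANT FUNCTIONS INTO QUASICONVEX SUMMANDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study sums of quasiconvex functions on $\mathbb R^n$, with no regularity imposed on the summands. We prove that a real function $f$ is locally semiconvex if and only if $(x,y,t)\mapsto f(x+ty)$ is a finite sum of quasiconvex functions. For a $C^2$ function $u$, we find all $\varphi$ such that $\varphi\circ u$ is a finite sum near a regular point where the curvature form of the level set is definite or indefinite. We also answer a question of Zaffaroni: for $n\ge2$ there are radiant functions, locally $C^{1,\alpha}$ off the origin for every $\alpha<1$, which are not finite sums of quasiconvex functions near any point. On compact sets missing the origin, however, every locally semiconvex function with positive left radial derivative is a finite sum of quasiconvex radiant functions, and every $C^1$ radiant function is a uniformly convergent series of them. For strictly increasing transforms of a positive nonconvex $C^2$ gauge, both kinds of decomposition are characterized.

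**Key words:** *radiant functions, quasiconvex functions, additive decomposition, semiconvexity, normal operator*

**Mathematics Subject Classification:** *26B25, 26B40, 49J52*

---

## 1 Introduction

A function is radiant when it does not decrease along any ray issuing from the origin. Every quasiconvex function with a minimum at the origin has this property and, unlike quasiconvexity, the property survives addition. Zaffaroni [12] asked whether every radiant function is a sum of quasiconvex radiant functions, as a case of the open problem of describing the sums of quasiconvex functions. He approached the question through Abstract Convexity (see [11]), by comparing supremal generators of the two classes. The superlinear separation theorem found for that purpose became, in [13], the basis of a duality theory for radiant functions.

The opposite question, of when a sum is quasiconvex, has a long history (see e.g. [3]). Two positive results are closer to our subject. Ekeland and Nirenberg [5] characterized the generic smooth one-forms which are locally combinations, with positive variable coefficients, of $k$ differentials of convex functions. Pedramfar, Khanna, Quinn and Aggarwal [8] recently showed that a $C^2$ function on the $n$-cube is the sum of a convex function and $n$ quasiconvex quadratics. Necessary conditions are harder to find, because the summands may be very irregular and their irregularities may cancel.

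Our main tool is that a quasiconvex function becomes semiconvex when it is averaged over a family of surfaces transversal to its level sets. We also show that, on a saddle surface, transversality holds automatically at generic points. It follows that the locally semiconvex functions are exactly the finite sums which remain finite sums under every $C^2$ substitution, and that the single substitution $x+ty$ detects them. The same method characterizes the finite sums of the form $\varphi\circ u$ near a point where the level set of the $C^2$ function $u$ is strongly convex, strongly concave or saddle shaped. The three cases lead to three different conditions on $\varphi$.

The answer to Zaffaroni's question is negative in every dimension $n\ge2$. No modulus of continuity of the gradient weaker than the Lipschitz one forces a radiant function to be a finite sum of quasiconvex functions. If the summands must be radiant, finite sums fail even for a polynomial, and series fail for a locally Lipschitz function.

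There are nevertheless decomposition theorems on compact sets missing the origin. Finitely many radiant summands suffice for a locally semiconvex function with positive left radial derivative. Countably many suffice for a continuous function which is the integral, along rays, of a nonnegative lower semicontinuous function. We prove that these conditions are also necessary for strictly increasing transforms of a positive nonconvex $C^2$ gauge. We do not describe all sums of quasiconvex functions: our characterizations concern the sums that are stable under substitution, and the functions $\varphi\circ u$ under the stated curvature assumptions.

Section 2 contains the transversality and averaging results. In Section 3 they are applied to finite sums of arbitrary quasiconvex functions. Section 4 treats finite sums and series with radiant summands.

## 2 Normals and Averages of Quasiconvex Functions

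We use the Euclidean norm $|\cdot|$ and write $[g\le s]$ for the lower level sets of $g$. We say that $f$ is a *finite sum near* $a$ if, on some open ball about $a$, it is the sum of finitely many real valued quasiconvex functions. Nothing else is required of the summands.

A function $f$ is *semiconvex* on a convex set if $f+C|\cdot|^2$ is convex there for some $C\ge0$. The locally semiconvex functions on an open set are also known as lower-$C^2$ functions [10]. They include the functions with locally Lipschitz gradient. If $f$ is locally semiconvex and $\Phi$ is $C^2$, then $f\circ\Phi$ is locally semiconvex, because a convex function is locally a supremum of affine functions with bounded slopes.

In this section $U\subseteq\mathbb R^d$ is open and convex, $g:U\to\mathbb R$ is quasiconvex and $A_s=\operatorname{cl}[g\le s]$.

### 2.1 Normals along a Submanifold

**Definition 2.1.** *For $a\in U$, let $N_g(a)$ be the set of limits of sequences $\nu_k$, where $\nu_k$ is an outer unit normal to some $A_{s_k}$ at a boundary point $a_k$ and $a_k\to a$. A vector $v\ne0$ is an ascent direction of $g$ at $a$ if $\langle\nu,v\rangle>0$ for all $\nu\in N_g(a)$.*

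The set $N_g(a)$ may be empty. The map $N_g$ is a version of the usual normal operator (see [1, 4]). Its graph is closed in $U\times\mathbb R^d$, and it is quasimonotone:
$$\min\{\langle\nu,b-a\rangle,\langle\nu',a-b\rangle\}\le0\qquad\forall\nu\in N_g(a),\ \forall\nu'\in N_g(b).\tag{1}$$
Indeed, (1) holds for normals to two of the sets $A_s$ because these sets are nested, and it passes to the limit. The next lemma is a form of the known link between quasiconvexity and monotonicity with respect to a cone (compare [2]).

**Lemma 2.2.** *If $v$ is an ascent direction of $g$ at $a$, there are a ball $B$ about $a$ and an open convex cone $\Gamma\ni v$ such that $g(x)\le g(y)$ whenever $x,y\in B$ and $y-x\in\Gamma$. Moreover $g$ is bounded near $a$.*

*Proof:* Since the graph of $N_g$ is closed, we can choose $B$ and $\Gamma$ so that $\langle\nu,c\rangle>0$ for all $c\in\Gamma$, $p\in B$ and $\nu\in N_g(p)$. Suppose that $x,y\in B$, $y-x\in\Gamma$ and $g(x)>g(y)=s$. Let $p$ be the point of $A_s\cap[x,y]$ nearest to $x$.

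If $p=x$, then $x$ is a boundary point of $A_s$, and we take any outer unit normal $\nu$ there. If $p\ne x$, we obtain an outer unit normal $\nu$ at $p$ by separating $[x,p)$ from $A_s$. In both cases $\langle\nu,y-x\rangle\le0$, a contradiction.

Finally, for a fixed small $\tau>0$, the values of $g$ near $a$ lie between $g(a-\tau v)$ and $g(a+\tau v)$. □

**Proposition 2.3.** *Let $S\subseteq U$ be a $C^2$ submanifold of positive dimension. Every point $a$ of a residual subset of $S$ has the following properties:*

*a) the orthogonal projections of the elements of $N_g(a)$ on the tangent space $T_aS$ lie on one half-line $\mathbb R_+v$, with $0\ne v\in T_aS$;*

*b) if $\nu\in N_g(a)$ is orthogonal to $T_aS$, then $\langle\nu,\gamma''(0)\rangle\le0$ for every $C^2$ curve $\gamma$ in $S$ with $\gamma(0)=a$.*

*Proof:* We use Fort's argument [6]. Let $M$ be a set valued map from $S$ to the unit sphere, with closed graph. For each closed ball $B$ with rational centre and radius, the set $\{b\in S:M(b)\cap B\ne\emptyset\}$ is closed in $S$, so its relative boundary is nowhere dense. If $a$ lies on none of these boundaries, then $\operatorname{dist}(\nu,M(b))\to0$ as $b\to a$ in $S$, for every $\nu\in M(a)$. We take $a$ with this property for both $M(b)=N_g(b)$ and $M(b)=N_g(b)\cap(T_bS)^\perp$.

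If a) fails, there are $\nu,\nu'\in N_g(a)$ and a curve $\gamma$ in $S$ with $\gamma(0)=a$ and $\langle\nu,\gamma'(0)\rangle>0>\langle\nu',\gamma'(0)\rangle$. Choose $\nu_\tau\in N_g(\gamma(\tau))$ tending to $\nu'$. For small $\tau>0$ both numbers
$$\langle\nu,\gamma(\tau)-a\rangle,\qquad\langle\nu_\tau,a-\gamma(\tau)\rangle\tag{2}$$
are positive, which contradicts (1).

For b), choose $\nu_\tau\in N_g(\gamma(\tau))$ orthogonal to $T_{\gamma(\tau)}S$ and tending to $\nu$. By Taylor's formula at $0$ and at $\tau$, both numbers in (2) equal $\frac12\tau^2(\langle\nu,\gamma''(0)\rangle+o(1))$. The claim follows from (1). □

We call such points *generic*. By Baire's theorem, finitely many functions have common generic points. If $a$ is generic and no element of $N_g(a)$ is orthogonal to $T_aS$, then the vector $v$ in a) is an ascent direction tangent to $S$.

### 2.2 Averages

**Proposition 2.4.** *Let $\Psi$ be a $C^2$ diffeomorphism from a neighbourhood of $(0,z_0)\in\mathbb R^k\times\mathbb R^{d-k}$ onto a neighbourhood of $a=\Psi(0,z_0)\in U$. Suppose that $D\Psi(0,z_0)(e,0)$ is an ascent direction of $g$ at $a$ for some $e\in\mathbb R^k$. Then there is $\varepsilon>0$ such that, for every smooth $\chi\ge0$ supported in $\{|w|<\varepsilon\}$, the function*
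$$G(z)=\int\chi(w)\,g(\Psi(w,z))\,dw$$
*is well defined and semiconvex on $Z=\{|z-z_0|<\varepsilon\}$.*

*Proof:* Put $\tilde g=g\circ\Psi$. We may assume that $e$ is the first basis vector, and we write $w=(r,w')$ and $\xi=(w',z)$. By Lemma 2.2 and the continuity of $D\Psi$, the function $\tilde g$ is bounded near $(0,z_0)$, say $\alpha\le\tilde g\le\beta$, and there is $L\ge1$ such that in this neighbourhood
$$r_2-r_1\ge L|\xi_2-\xi_1|\quad\Rightarrow\quad\tilde g(r_1,\xi_1)\le\tilde g(r_2,\xi_2).\tag{3}$$
For $p_1,p_2$ near $(0,z_0)$, the point $\Psi^{-1}(\frac12\Psi(p_1)+\frac12\Psi(p_2))$ lies within $C_1|p_1-p_2|^2$ of $\frac12(p_1+p_2)$, for some constant $C_1$. With $C_2=(1+L)C_1$, quasiconvexity and (3) give
$$\tilde g\Big(\frac{p_1+p_2}2-C_2|p_1-p_2|^2(e,0)\Big)\le\max\{\tilde g(p_1),\tilde g(p_2)\}.\tag{4}$$
Choose $\delta>0$ so small that, with $\varepsilon=\delta/(4L)$, all this holds for $|r|\le2\delta$, $|w'|<\varepsilon$ and $z\in Z$. Define
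$$h_s(\xi)=\sup\big(\{r\in[-2\delta,2\delta]:\tilde g(r,\xi)\le s\}\cup\{-2\delta\}\big).$$
By (3), $h_s$ is $L$-Lipschitz, and in our box $\tilde g\le s$ when $r<h_s(\xi)$, while $\tilde g>s$ when $r>h_s(\xi)$. In particular each $\tilde g(\cdot,z)$ is Lebesgue measurable. Setting $H(\rho,w')=\int_\rho^\infty\chi(r,w')\,dr$, we get
$$G(z)=\alpha\int\chi+\int_\alpha^\beta\!\int_{|w'|<\varepsilon} H(h_s(w',z),w')\,dw'\,ds.\tag{5}$$

Fix $s$ and $w'$, and drop them from the notation. If $|h|\ge\delta$ throughout $Z$, then $H\circ h$ is constant. Otherwise $|h|<2\delta$ throughout $Z$, since $h$ oscillates by at most $\delta/2$. In that case we apply (4) to points just below the graph of $h$ and pass to the limit. For $z_1,z_2\in Z$ with midpoint $\bar z$, this yields
$$h(\bar z)\ge\tfrac12\big(h(z_1)+h(z_2)\big)-C_2(1+L^2)|z_1-z_2|^2.$$
The function $H$ is nonincreasing, with bounded first and second derivatives, and $h$ is $L$-Lipschitz. Hence in both cases
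$$H(h(\bar z))\le\tfrac12\big(H(h(z_1))+H(h(z_2))\big)+C_3|z_1-z_2|^2,$$
where $C_3$ does not depend on $s$ or $w'$. By (5), $G$ is Lipschitz and satisfies an inequality of the same form. Thus $G+C|z|^2$ is continuous and midpoint convex for large $C$, and so it is convex. □

## 3 Finite Sums of Quasiconvex Functions

We start with the sufficiency of semiconvexity and the number of summands it requires. Part a) below is the decomposition given for $C^2$ functions in [8].

**Proposition 3.1.**

*a) A semiconvex function on a bounded convex subset of $\mathbb R^n$ is a sum of $n+1$ quasiconvex functions.*

*b) A locally semiconvex function on $\mathbb R^n$ is a sum of $3n$ continuous quasiconvex functions.*

*c) A continuous function with a strict local maximum at $a\in\mathbb R^n$ is not a sum of $n$ quasiconvex functions near $a$. Thus the number in a) is optimal.*

*Proof:* a) Let the set lie in $[-R,R]^n$. For large $C$ the function $f+C\sum_i(x_i+R)^2$ is convex, and each $-C(x_i+R)^2$ is a monotone function of one coordinate.

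b) We use Gale's configuration [7]. Put $P_x(\tau)=\sum_{j=1}^nx_j\tau^{j-1}$ and $\ell_i(x)=(-1)^iP_x(i)$ for $1\le i\le3n-1$. Any $n$ of these linear forms are independent.

At least $n$ of them are positive at each $x\ne0$. Suppose otherwise. Deleting one index from a sequence of alternating parity leaves an alternating subsequence which is shorter by at most two. So there are $n+1$ indices of alternating parity with $\ell_i(x)\le0$. The divided difference of $P_x$ at these indices is zero, and all its terms have the same weak sign. Hence $P_x$ has $n+1$ zeros, and $x=0$.

By compactness there is $\delta>0$ such that
$$\sum_{i:\ \ell_i(x)\ge\delta|x|}\ell_i(v)^2\ge\delta|v|^2\qquad\forall x,v\in\mathbb R^n.$$
Choose a continuous nondecreasing $\Lambda>0$ with $D^2f\ge-\Lambda(|x|)I$ in the sense of distributions. Let $\theta\in C^2(\mathbb R)$ be convex, zero on $(-\infty,-1]$, and such that $\theta''(\tau)\ge\Lambda(\tau/\delta)/\delta$ for $\tau\ge0$. Then $f+\sum_i\theta\circ\ell_i$ is convex. Each of the $3n-1$ functions $-\theta\circ\ell_i$ is quasiconvex, because $\theta$ is monotone.

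c) Suppose that $f=g_1+\dots+g_n$ near $a$. Take a small closed ball $B$ about $a$ with $m=\max_{\partial B}f<f(a)$. Choose $b\in\operatorname{int}B$ with $f(b)>m$ and outside all the nowhere dense sets $\partial[g_i\le q]$, $q\in\mathbb Q$. Then choose rationals $q_i<g_i(b)$ with $\sum q_i>m$.

Since $b\notin\operatorname{cl}[g_i\le q_i]$, there is $\nu_i$ such that $g_i(x)>q_i$ for all $x\in B$ with $\langle\nu_i,x-b\rangle\ge0$. As there are only $n$ vectors $\nu_i$, some $v\ne0$ satisfies $\langle\nu_i,v\rangle\ge0$ for all $i$. The ray $b+\mathbb R_+v$ meets $\partial B$ at a point where $f>m$, a contradiction. □

The following example explains why we work in finite dimension.

**Example 3.2.** In an infinite dimensional normed space take a biorthogonal sequence $(e_k,\ell_k)_{k\ge0}$ with $\|\ell_k\|=1$. The continuous polynomial $(\ell_0^2-\sum_{k\ge1}2^{-k}\ell_k^2)^2$ is nonnegative and homogeneous, hence radiant. For every $m$, its restriction to $e_0+\operatorname{span}\{e_1,\dots,e_m\}$ has a strict local maximum at $e_0$. So it is not a finite sum near $e_0$.

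A single quasiconvex function can be far from semiconvex. Our first main result shows that semiconvexity becomes necessary as soon as substitutions are allowed.

**Theorem 3.3.** *For an arbitrary function $f:\mathbb R^n\to\mathbb R$ the following are equivalent:*

*a) $f$ is locally semiconvex;*

*b) for every $d$ and every $C^2$ map $\Phi:\mathbb R^d\to\mathbb R^n$, the function $f\circ\Phi$ is a sum of $3d$ continuous quasiconvex functions;*

*c) the function $(x,y,t)\mapsto f(x+ty)$ on $\mathbb R^n\times\mathbb R^n\times\mathbb R$ is a finite sum near every point $(x,0,0)$.*

We derive it from a local statement.

**Theorem 3.4.** *Let $\Phi$ be a $C^2$ map from a neighbourhood of $a\in\mathbb R^d$ to $\mathbb R^n$, with $D\Phi(a)$ surjective. Suppose that, for every $\eta\ne0$, the quadratic form $\langle\eta,D^2\Phi(a)(v,v)\rangle$ takes both signs on $\ker D\Phi(a)$. Let $f$ be any real function defined near $z_0=\Phi(a)$. Then $f\circ\Phi$ is a finite sum near $a$ if and only if $f$ is semiconvex near $z_0$.*

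*Proof:* Sufficiency follows from Proposition 3.1 a). Conversely, let $f\circ\Phi=\sum g_i$ on a ball $U$ about $a$. By compactness of the sphere $|\eta|=1$, we may shrink $U$ so that the assumptions on $\Phi$ hold at all its points. Let $S=U\cap\Phi^{-1}(z_0)$, and let $b\in S$ be generic for all the $g_i$.

A unit vector orthogonal to $T_bS$ has the form $\nu=D\Phi(b)^T\eta$ with $\eta\ne0$. For a curve $\gamma$ in $S$ with $\gamma(0)=b$, differentiating $\Phi\circ\gamma$ twice gives
$$\langle\nu,\gamma''(0)\rangle=-\langle\eta,D^2\Phi(b)(\gamma'(0),\gamma'(0))\rangle.\tag{6}$$
This is positive for a suitable curve, so $\nu\notin N_{g_i}(b)$ by Proposition 2.3. Therefore every $g_i$ has an ascent direction at $b$ tangent to $S$.

The implicit function theorem provides a local $C^2$ diffeomorphism $\Psi$ with $\Psi(0,z_0)=b$ and $\Phi(\Psi(w,z))=z$. Take a smooth $\chi\ge0$ with integral $1$ and support close to $0$. Then, for $z$ near $z_0$,
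$$f(z)=\sum_i\int\chi(w)\,g_i(\Psi(w,z))\,dw.$$
Each term is semiconvex near $z_0$ by Proposition 2.4. □

*Proof of Theorem 3.3:* Proposition 3.1 b) shows that a) implies b), and b) clearly implies c). For $\Phi(x,y,t)=x+ty$, the derivative at $(x,0,0)$ is surjective, and its kernel consists of the vectors $(0,v,\tau)$. On these vectors the form in Theorem 3.4 equals $2\tau\langle\eta,v\rangle$, which takes both signs. Hence c) implies a). □

We next treat functions whose level sets are those of a smooth function.

**Theorem 3.5.** *Let $n\ge2$, let $u$ be $C^2$ near $a\in\mathbb R^n$ with $\nabla u(a)\ne0$, and let $Q$ be the restriction of $D^2u(a)$ to $\nabla u(a)^\perp$. Assume that $Q$ is definite or takes both signs. Let $\varphi$ be any real function defined near $z_0=u(a)$. Then $\varphi\circ u$ is a finite sum near $a$ if and only if there is a constant $C$ such that, near $z_0$:*

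*a) $\varphi(z)+Cz$ is nondecreasing, when $Q$ is positive definite;*

*b) $\varphi(z)-Cz$ is nonincreasing, when $Q$ is negative definite;*

*c) $\varphi(z)+Cz^2$ is convex, when $Q$ takes both signs.*

*Proof:* Case c) is contained in Theorem 3.4. Case b) reduces to a) on replacing $u$ by $-u$. So let $Q$ be positive definite.

For large $K$ the function $e^{Ku}$ is convex near $a$, so $u$ is quasiconvex there. Under the condition in a), $\varphi\circ u+Cu$ is quasiconvex too, and $-Cu$ is a finite sum by Proposition 3.1.

Conversely, let $\varphi\circ u=\sum g_i$ near $a$, and let $b$ be a common generic point of $S=[u=z_0]$ close to $a$. By (6), the vector $-\nabla u(b)/|\nabla u(b)|$ belongs to no $N_{g_i}(b)$. Let $v_i$ be the tangent vector given by Proposition 2.3 a). Every $\nu\in N_{g_i}(b)$ then satisfies $\langle\nu,v_i\rangle\ge0$, with equality only if $\nu=\nabla u(b)/|\nabla u(b)|$. By compactness, $\nabla u(b)+Rv_i$ is an ascent direction for large $R$.

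Choose a local $C^2$ diffeomorphism $\Psi$ with $\Psi(0,z_0)=b$ and $u(\Psi(w,z))=z$. By Lemma 2.2, near $(0,z_0)$ each $\tilde g_i=g_i\circ\Psi$ is bounded and nondecreasing in some direction $(e_i,1)$.

Let $z<z'$ be close to $z_0$. Quasiconvex functions are Lebesgue measurable, so there is $\zeta\in(z,z')$ for which all the $\tilde g_i(\cdot,\zeta)$ are measurable. For small $w$ we have
$$\varphi(z)\le\sum_i\tilde g_i(w+(\zeta-z)e_i,\zeta),\qquad\varphi(z')\ge\sum_i\tilde g_i(w+(\zeta-z')e_i,\zeta).$$
Integrate against a fixed smooth $\chi\ge0$ with small support and integral $1$, and transfer the translations to $\chi$. Since $\chi$ is Lipschitz and the $\tilde g_i$ are bounded, the two integrals differ by at most $C(z'-z)$. Thus $\varphi(z)-\varphi(z')\le C(z'-z)$. □

**Example 3.6.** The radiant function $\min\{x_1^2+x_2^2,\,x_3^2+x_4^2\}$ differs by a polynomial from $\min\{u,0\}$, where $u=x_1^2+x_2^2-x_3^2-x_4^2$. By case c), it is not a finite sum near $(1,0,1,0)$.

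Much more regular radiant functions can fail to be finite sums near every point, even in the plane.

**Theorem 3.7.** *Let $n\ge2$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$. There is a Lipschitz function $f$ on $\mathbb R^n$, strictly increasing along rays, which is not a finite sum near any point, and whose gradient has modulus of continuity $O(\omega)$ on compact sets missing the origin.*

*Proof:* Enumerate the rationals as $r_1,r_2,\dots$ and define $\varphi$ by $\varphi(0)=0$ and
$$\varphi'(z)=-\sum_{k\ge1}2^{-k}\omega\big(\min\{1,(z-r_k)^+\}\big).$$
Then $\varphi'$ is bounded and has modulus $\omega$. Since $\varphi'(r_k+\tau)-\varphi'(r_k)\le-2^{-k}\omega(\tau)$ for $0<\tau<1$, the function $\varphi$ is semiconvex on no interval. Put
$$F(x)=\sum_{j\ge1}2^{-j}\varphi(x_1+jx_2).$$
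This function is Lipschitz. Its gradient has modulus $O(\omega)$, because $\omega(\lambda\tau)\le\lambda\omega(\tau)$ for $\lambda\ge1$.

Suppose that $F$ is a finite sum $\sum g_i$ on a ball $U$. By restriction to a plane we may take $n=2$. Proposition 2.3 a), with $S=U$, gives a point $b$ at which each $N_{g_i}(b)$ has at most one element. Choose $k\ge1$ such that $v=(-k,1)$ is orthogonal to none of these finitely many vectors. Then $v$ or $-v$ is an ascent direction of each $g_i$ at $b$.

Apply Proposition 2.4 with $\Psi(w,z)=b+wv+(z,0)$ and $\int\chi=1$. We find that
$$z\mapsto\sum_{j\ge1}2^{-j}\int\chi(w)\,\varphi\big(b_1+jb_2+(j-k)w+z\big)\,dw$$
is semiconvex near $0$. For $j\ne k$, moving one derivative onto $\chi$ bounds the second derivative of the integral by $\|\varphi'\|_\infty\|\chi'\|_1$. Hence the remaining term $2^{-k}\varphi(b_1+kb_2+z)$ is semiconvex near $0$, a contradiction.

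Now let $f=F+M|x|$, where $M$ exceeds the Lipschitz constant of $F$. If $f$ were a finite sum on a ball, Proposition 3.1 would make $F$ a finite sum on a smaller ball missing the origin. □

With $\omega(\tau)=\tau\log(e/\tau)$ for $0<\tau\le1$ and $\omega(\tau)=1$ afterwards, the function $f$ is locally $C^{1,\alpha}$ off the origin for every $\alpha<1$.

## 4 Sums of Quasiconvex Radiant Functions

Let $n\ge2$ and $X_0=\mathbb R^n\setminus\{0\}$. Finite values at the origin create an elementary obstruction. A real valued quasiconvex radiant function satisfies $g(\frac{x+y}2)+g(0)\le g(x)+g(y)$. This inequality passes to sums, and it fails for the radiant function $x_1^2x_2^2$.

The normalization $g(0)=-\infty$, under which the biconjugation theorem of [13] holds, removes this obstruction. We adopt it and look for decompositions on $X_0$. Let $\mathcal R$ be the class of quasiconvex radiant functions which are finite on $X_0$ and equal to $-\infty$ at the origin. Let $\mathcal R_c$ consist of the members of $\mathcal R$ which are continuous on $X_0$.

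For a unit vector $e$ we use the projective chart
$$\pi_e(y,t)=-\frac{e+y}{t},\qquad y\in e^\perp,\ t<0.$$
It is a diffeomorphism onto the half-space $\langle e,x\rangle>0$, and it maps segments onto segments. Increasing $t$ with $y$ fixed means moving outwards along a ray.

### 4.1 Existence of Decompositions

**Definition 4.1.** *A function $f:X_0\to\mathbb R$ is firmly radiant if it is locally semiconvex and its left radial derivative*
$$\partial^-f(x)=\lim_{\tau\downarrow0}\frac{f(x)-f((1-\tau)x)}{\tau}$$
*is positive at every $x\in X_0$.*

Directional derivatives of finite convex functions are jointly upper semicontinuous. Hence $\partial^-f$ is lower semicontinuous and has a positive lower bound on each compact subset of $X_0$.

**Theorem 4.2.** *Let $f:X_0\to\mathbb R$ and let $\Sigma\subset X_0$ be compact.*

*a) If $f$ is firmly radiant, then on $\Sigma$ it is a finite sum of members of $\mathcal R_c$.*

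*b) Suppose that $f$ is continuous and that there is a lower semicontinuous $\rho:X_0\to[0,\infty]$ with $f(r_2\theta)-f(r_1\theta)=\int_{r_1}^{r_2}\rho(r\theta)\,dr$ for $|\theta|=1$ and $0<r_1<r_2$. Then on $\Sigma$ it is the sum of a uniformly convergent series of members of $\mathcal R_c$. This applies to every radiant function of class $C^1$ on $X_0$.*

The summands will be of the following type. Let $W(y,t)$ be convex and nondecreasing in $t$ on $\{|y|<\varepsilon,\ t<0\}$, with values in $(-\infty,+\infty]$. Define
$$g\circ\pi_e=-\exp(-W)\ \text{ on this set},\qquad g=0\ \text{ on the rest of }X_0,\qquad g(0)=-\infty.\tag{7}$$
Then $g\in\mathcal R$. Indeed, each negative level set has the form $\{0\}\cup\pi_e([W\le c])$, which is convex and radiant.

We also use the fact that the tail integral of an integrable log-concave function of one variable is log-concave [9], together with the following partition of unity.

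**Lemma 4.3.** *Let $M>0$ and $0<\varepsilon\le1$. There are finitely many unit vectors $e_j$ and continuous functions $\chi_j\ge0$ on $X_0$, constant on rays and with sum $1$, such that $[\chi_j>0]=\pi_{e_j}(\{|y|<\varepsilon\})$ and $-\log\chi_j-M|y|^2$ is convex for $|y|<\varepsilon$ in the chart $\pi_{e_j}$.*

*Proof:* Fix an integer $p\ge M+3$. Let $b_e=(1-|y|^2/\varepsilon^2)^p$ for $|y|<\varepsilon$ in the chart $\pi_e$, and $b_e=0$ elsewhere. On the unit sphere, $b_e(\theta)$ is a $C^2$ function of $\langle e,\theta\rangle$. Its integral with respect to $e$ is therefore a positive constant.

Riemann sums give functions $b=\sum c_jb_{e_j}$, with $c_j>0$, arbitrarily close to $1$ in the $C^2$ norm on the sphere. Choose one with $b>0$ and $D_y^2\log b\ge-I$ for $|y|\le1$ in every chart. Since $D_y^2(-\log b_e)\ge2pI$, the functions $\chi_j=c_jb_{e_j}/b$ have the required properties. □

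*Proof of Theorem 4.2:* We may take $\Sigma=\{1/R\le|x|\le R\}$ with $R>1$. In any chart, the points of $\Sigma$ with $|y|\le1$ satisfy $-2R\le t\le-1/R$.

a) Let $E=\{|y|\le1,\ -2R\le t\le-1/(2R)\}$. All the sets $\pi_e(E)$ lie in one compact subset of $X_0$. After subtracting a constant, we may assume that $f<0$ there. There are positive constants $L,c,\Lambda$ such that, in every chart and in the sense of distributions near $E$,
$$|\nabla f|\le L,\qquad\partial_tf\ge c,\qquad D^2f\ge-\Lambda I.\tag{8}$$
Put $K=2\Lambda/c^2$ and $V=\exp(Kf)$. If $f$ is smooth, then for a vector $(\eta,\tau)$ in the variables $(y,t)$,
$$K\langle\nabla f,(\eta,\tau)\rangle^2\ge\Lambda\tau^2-KL^2|\eta|^2.$$
Since $D^2V=KV(D^2f+K\nabla f\otimes\nabla f)$ and $V<1$, the function $V+M_0|y|^2$ is convex on $E$, where $M_0=K(\Lambda+KL^2)$. The same holds for general $f$, because mollification preserves (8).

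On the sets $\pi_e(E)$, the values of $V$ lie in an interval $[V_0,V_1]\subset(0,1)$. For an integer $p\ge V_0^{-2}$ we write
$$-\log V=\sum_{k=1}^p\frac{(1-V)^k}{k}+\int_V^1\frac{(1-s)^p}{s}\,ds=:\sum_{k=1}^{p+1}\sigma_k(V).\tag{9}$$
The integrand is log-concave on $[V_0,1)$, since $-p/(1-s)^2+1/s^2\le0$ there. Thus all the functions $-\log\sigma_k$ are convex and increasing on $[V_0,V_1]$, with slopes at most some $M_1$. Each is a supremum of affine functions with slopes in $[0,M_1]$. It follows that $-\log\sigma_k(V)+M_0M_1|y|^2$ is convex on $E$.

Apply Lemma 4.3 with $M=M_0M_1$ and $\varepsilon=1$. In the chart $\pi_{e_j}$, the function
$$W_{jk}=-\log\sigma_k(V)-\log\chi_j$$
is convex and nondecreasing in $t$ on $E\cap\{|y|<1\}$. We modify it outside $\Sigma$ so that it is defined for all $t<0$. First replace $t$ by $\max\{t,-2R\}$. Then add a convex nondecreasing function of $t$ which vanishes for $t\le-1/R$, is finite for $t<-1/(2R)$ and tends to $+\infty$ at $-1/(2R)$. For $t\ge-1/(2R)$ assign the value $+\infty$.

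Convexity and monotonicity are preserved. Now (7) defines functions $g_{jk}\in\mathcal R_c$ equal to $-\chi_j\sigma_k(V)$ on $\Sigma$. By (9), $\sum_{j,k}g_{jk}=\log V=Kf$ on $\Sigma$.

b) For $|\theta|=1$, put $\psi(\theta,q)=\rho(\sqrt q\,\theta)/(2\sqrt q)$ if $R^{-2}<q<R^2$, and $\psi(\theta,q)=0$ for all other real $q$. For $x\in\Sigma$ and $\theta=x/|x|$ we have
$$f(x)=f(R\theta)-\int_{|x|^2}^\infty\psi(\theta,q)\,dq.$$
Being nonnegative and lower semicontinuous, $\psi$ is a countable sum of nonnegative continuous functions, which have compact support.

Let $\psi_0$ be one of them. Take the $\chi_j$ of Lemma 4.3 with small $\varepsilon$, and the hat functions $\beta_l(q)$ of a fine grid. Let $c_{jl}$ be the minimum of $\psi_0$ on the support of $\chi_j\beta_l$. Then $\sum c_{jl}\chi_j\beta_l$ approximates $\psi_0$ uniformly from below. Repeating this on the remainders and relabelling, we obtain $\psi=\sum_kc_k\chi_k\beta_k$ with $c_k\ge0$. In the same way $m-f(R\theta)=\sum_kc_k'\chi_k'(\theta)$, where $m=\max_\Sigma f$, $c_k'\ge0$ and the $\chi_k'$ come from Lemma 4.3.

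With $\sigma_k(q)=\int_q^\infty\beta_k$, we get on $\Sigma$
$$f=m-\sum_kc_k'\chi_k'-\sum_kc_k\chi_k\,\sigma_k(|x|^2).\tag{10}$$
Each $\sigma_k$ is nonincreasing and log-concave. In a chart, $|x|^2=(1+|y|^2)/t^2$ is increasing in $t$. It is convex for $|y|<1$, since its Hessian form is
$$2t^{-2}|\eta-2\tau y/t|^2+t^{-4}(6-2|y|^2)\tau^2.$$
By (7), all the terms of (10), taken with their signs, belong to $\mathcal R_c$. The convergence is uniform by Dini's theorem. □

### 4.2 Necessary and Sufficient Conditions

The assumptions of Theorem 4.2 are exact for radiant functions with smooth nonconvex level sets, in the following sense.

**Theorem 4.4.** *Let $u\in C^2(X_0)$ satisfy $\langle\nabla u(x),x\rangle>0$ on $X_0$, and let $J=u(X_0)$. Assume that each level $[u=z]$, $z\in J$, contains a point at which $D^2u$ takes a negative value on $\nabla u^\perp$. Let $\varphi:J\to\mathbb R$ be nondecreasing and let $f=\varphi\circ u$.*

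*a) Suppose that $\varphi$ is strictly increasing. Then $f$ is a finite sum of members of $\mathcal R$ near every point of $X_0$ if and only if $\varphi$ is locally semiconvex and its left derivative is positive everywhere.*

*b) The function $f$ is the sum of a pointwise convergent series of members of $\mathcal R$ near every point of $X_0$ if and only if $\varphi$ is an indefinite integral of a lower semicontinuous function $J\to[0,\infty]$.*

*When the condition in a) or b) holds, the corresponding decomposition exists on every compact subset of $X_0$, with summands in $\mathcal R_c$ and, in case b), with uniform convergence.*

The theorem applies to every nonconvex gauge $u$ which is positive and $C^2$ on $X_0$. Indeed, $D^2u(x)$ has a negative direction at some $x$. Since $D^2u(x)x=0$, this direction can be taken orthogonal to $\nabla u(x)$. Homogeneity carries it to every level.

*Proof:* Sufficiency and the last statement follow from Theorem 4.2 and the chain rule along rays.

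For necessity, fix $z_0\in J$. Choose $a\in[u=z_0]$ and $v\perp\nabla u(a)$ with $D^2u(a)(v,v)<0$. We restrict all functions to the plane spanned by $a$ and $v$, and use there the chart $\pi=\pi_{a/|a|}$, so that $y$ is a real variable.

Near $a$, the curves $[u=z]$ are graphs $t=T(y,z)$, with $T\in C^2$ and $T_z>0$. Along the tangent line $a+\tau v$, the function $u$ has negative second derivative at $\tau=0$. Since $\pi$ preserves lines, this means that $T_{yy}(0,z_0)>0$. The substitution $z=\zeta+M(\zeta-z_0)^2$, with $M$ large, makes the whole Hessian of $T$ positive definite at $(0,z_0)$. The local conditions on $\varphi$ are invariant under this substitution. We may therefore assume that $T$ is strongly convex, with $T_z$ bounded, on a small open rectangle $Y\times Z$ about $(0,z_0)$ on which the given decomposition holds.

For $g\in\mathcal R$ put $\tilde g(y,z)=g(\pi(y,T(y,z)))$. The function $g\circ\pi$ is quasiconvex and nondecreasing in $t$, and $T$ is convex and increasing in $z$. Hence $\tilde g$ is quasiconvex and nondecreasing in $z$. Strong convexity also gives $c>0$ such that, for $y_1,y_2\in Y$ and $z,z'\in Z$,
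$$z'\le z+c|y_1-y_2|^2\quad\Rightarrow\quad\tilde g\Big(\frac{y_1+y_2}2,z'\Big)\le\max\{\tilde g(y_1,z),\tilde g(y_2,z)\}.\tag{11}$$
The decomposition of $f$ now reads $\varphi(z)=\sum_i\tilde g_i(y,z)$.

*Necessity in a).* Let $b=\pi(y_0,T(y_0,z_0))$ be a common generic point of the curve $[u=z_0]$, close to $a$. By (6), the unit normal in the direction of $\nabla u(b)$ belongs to no $N_{g_i}(b)$. Neither does its opposite: the level sets of $g_i$ contain the origin, so $\langle\nu,b\rangle\ge0$ for all $\nu\in N_{g_i}(b)$. Thus every $g_i$ has a tangent ascent direction at $b$. Proposition 2.4, with $\Psi(w,z)=\pi(y_0+w,T(y_0+w,z))$, shows that $\varphi$ is semiconvex near $z_0$.

To control the derivative we return to (5). Take even smooth functions $\chi,\chi_1\ge0$ with small supports, such that $\int\chi=1$ and $|\chi'|\le\chi_1$. Let $H,H_1$ be their tail integrals, and let $L$ be a constant for which (3) holds for all the summands.

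Consider one of the functions $h=h_s$ belonging to one summand. Either $H\circ h$ and $H_1\circ h$ are both constant, or $|h|<2\delta$ throughout. In the second case $h$ is concave and nonincreasing, because $\tilde g_i$ is quasiconvex and nondecreasing in $z$. In the sense of distributions,
$$(H\circ h)''=-\chi'(h)h'^2-\chi(h)h''\ge-L\chi_1(h)|h'|=-L(H_1\circ h)'.$$
Integrating in $s$ and summing over $i$, we obtain $\varphi''\ge-C\varphi'$ with $C=L\int\chi_1$. So $e^{Cz}\varphi'(z)$ is nondecreasing near $z_0$. As $\varphi$ is Lipschitz near $z_0$ and strictly increasing, its derivative is positive at points arbitrarily close to $z_0$ on the left. Hence its left derivative at $z_0$ is positive.

*Necessity in b).* Fix a summand $g$ and $s\in\mathbb R$. Let $\lambda_s(z)$ be the length of the interval $\{y\in Y:\tilde g(y,z)\le s\}$. Let $P_s$ be the initial segment of $Z$ on which this interval is nonempty. The function $\lambda_s$ is nonincreasing, concave on $P_s$ and zero outside it. If $P_s$ has a right endpoint $z^*\in Z$, then (11) gives $c\lambda_s(z)^2\le z^*-z$ for $z\le z^*$. Hence $\lambda_s$ is continuous on $Z$.

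Let $\rho_s$ be the left derivative of $-\lambda_s$ on $\operatorname{int}P_s$, and zero elsewhere. On $\operatorname{int}P_s$ it is nonnegative, nondecreasing and left continuous, so it is lower semicontinuous on $Z$. For $z<z'$, Tonelli's theorem gives
$$\int_Y\big(\tilde g(y,z')-\tilde g(y,z)\big)\,dy=\int_{\mathbb R}\big(\lambda_s(z)-\lambda_s(z')\big)\,ds=\int_z^{z'}\rho^g(\zeta)\,d\zeta,$$
where $\rho^g=\int_{\mathbb R}\rho_s\,ds$ is lower semicontinuous by Fatou's lemma. All the terms are nonnegative, so we may sum over $i$:
$$|Y|\,\big(\varphi(z')-\varphi(z)\big)=\int_z^{z'}\sum_i\rho^{g_i}(\zeta)\,d\zeta.$$
The integrand is again lower semicontinuous. A continuous partition of unity on $J$ joins these local densities into a global one. □

**Example 4.5.** The polynomial $u=x_1^4-x_1^2x_2^2+x_2^4$ on $\mathbb R^2$ satisfies the assumptions of Theorem 4.4, as one sees at the points $(r,0)$. The radiant polynomial $(u-1)^3$ is a finite sum of quasiconvex functions by Proposition 3.1. On compact subsets of $X_0$ it is also a series of members of $\mathcal R_c$. By the proof of a), it is not a finite sum of members of $\mathcal R$ near $(1,0)$.

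Next let $A\subset(0,\infty)$ be compact and nowhere dense, with positive measure, and put $\varphi(z)=z+|A\cap[0,z]|$. A lower semicontinuous version of $\varphi'$ would equal $1$ on a dense set, so it would be at most $1$ everywhere. This is impossible, since $\varphi'=2$ almost everywhere on $A$. Thus the locally Lipschitz radiant function $\varphi\circ u$ is not even a pointwise convergent series of members of $\mathcal R$ on $X_0$.

We end with the radiant counterpart of Theorem 3.3, which needs no assumption on the level sets. The appropriate substitutions are the positively homogeneous ones, since they carry radiant functions to radiant functions.

**Theorem 4.6.** *For a function $f:X_0\to\mathbb R$ which is strictly increasing along rays, the following are equivalent:*

*a) $f$ is firmly radiant;*

*b) for every $d\ge2$ and every $C^2$ map $\Phi:\mathbb R^d\setminus\{0\}\to X_0$ which is positively homogeneous of degree one, $f\circ\Phi$ is a finite sum of quasiconvex radiant functions on each compact subset of $\mathbb R^d\setminus\{0\}$.*

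*Proof:* If a) holds, then $f\circ\Phi$ is locally semiconvex and $\partial^-(f\circ\Phi)=(\partial^-f)\circ\Phi>0$. So Theorem 4.2 a) applies.

Assume b) and fix $x_0\in X_0$. Near the ray through $(x_0,0,0,1)\in\mathbb R^{2n+2}$, the map $(x,y,t,s)\mapsto x+ty/s$ is smooth and homogeneous, and has positive inner product with $x_0$. Join it to the map $\xi\mapsto|\xi|x_0$ by means of a smooth cut-off which is constant on rays. This gives an admissible $\Phi$. Restricting $f\circ\Phi$ to the hyperplane $s=1$ and applying Theorem 3.4, we see that $f$ is semiconvex near $x_0$.

Finally take $\Phi(\xi)=\mu(\xi)x_0$ on $\mathbb R^2\setminus\{0\}$, where $\mu$ is the fourth root of the polynomial $u$ of Example 4.5. Theorem 4.4 a), applied to the gauge $\mu$ and to $\varphi(z)=f(zx_0)$, gives $\partial^-f(x_0)>0$. □
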